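\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Short Proof of the Central Limit Theorem for the VaR-CVaR Algorithm with Adaptive Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bardou, Frikha and Pag\`es estimate Value-at-Risk (VaR) and Conditional Value-at-Risk (CVaR) by a stochastic algorithm that tunes its own importance sampling (IS) parameters. Their main theorem is a Central Limit Theorem (CLT) with minimal variances for the averaged estimates. We give a direct proof which rests on the Robbins-Siegmund lemma and the martingale CLT. It uses no limit theorem for stochastic algorithms, no Hessian, and no rate of convergence for the IS parameters. The key step is a convexity inequality showing that an IS parameter stays close to its own moving average. The published statement needs three corrections. We prove the corrected statement under assumptions weaker than the original ones, and we show by examples that each correction is needed.
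\end{abstract}

\section{Introduction}

The VaR of a loss $\varphi(X)$ at level $\alpha$ is its $\alpha$-quantile $\xi^*$. The CVaR is the mean of the loss beyond $\xi^*$ or, more generally, the mean $C^*$ of a function $\Psi$ of the loss on that event. Since $\alpha$ is close to $1$ in practice, few simulated scenarios carry information on these quantities. IS produces more such scenarios, but the best change of measure depends on the unknown $\xi^*$.

Bardou, Frikha and Pag\`es \cite{BFP} deal with this by running four recursions together. Two of them, $\xi_n$ and $C_n$, come from the representation of Rockafellar and Uryasev \cite{RU}. The other two, $\theta_n$ and $\mu_n$, search for the best translations of $X$ by the unconstrained method of Lemaire and Pag\`es \cite{LP}. Their main result, \cite[Theorem 3.2]{BFP}, is a CLT for the averages of $(\xi_n,C_n)$, with the variances one would get if the best translations were known in advance.

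The argument of \cite{BFP} applies a Robbins-Monro theorem, and then the averaging theorem of Ruppert and Polyak \cite{Ru,PJ,Du}, to the coupled system. Both applications leave work undone. The first relies on the inequality $\langle\theta-\theta^*,\nabla Q_1(\theta,\xi)\rangle\ge0$, where $Q_1$ is the second moment to be minimized, and convexity gives this only for $\xi=\xi^*$. The second requires an invertible Jacobian in dimension $2d+2$, hence non-degenerate Hessians for the IS criteria, and the assumptions do not provide them. The averaging theorem is itself a substantial result; see Fort \cite{Fo} for a complete proof with a $\mathcal C^2$ mean field.

The later works that we know treat other algorithms. VaR-CVaR recursions without IS are studied in \cite{BCG,CFLP}. He, Jiang, Lam and Fu \cite{HJLF} take the IS parameter to be a known function of the current estimate. Aolaritei, Van Parys, Lam and Jordan \cite{AVLJ} learn it, but within a bounded set. A special feature of the unconstrained algorithm is that the step $\gamma_n=\gamma_1n^{-\beta}$ of $\xi_n$ is multiplied by a random gain $e^{-\rho|\theta_{n-1}|^b}$. An and Huo \cite{AH} allow random gains whose increments are $O(n^{-s})$ with $s>(1+\beta)/2$. Here the increments are in general of the larger order $n^{-\beta}$.

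Our proof never linearizes the coupled system. We sum the two scalar recursions for $\xi_n$ and $C_n$ by parts, a classical device in averaging (see e.g.\ \cite{Pe}). To remove the random gain, we divide by its value at a \emph{moving average} $\tilde\theta_n$ of $\theta_n$. The error is controlled by the Lyapunov function
$$\tfrac12|\theta_n-\tilde\theta_n|^2+Q_1(\tilde\theta_n,\xi^*),$$
whose decrease follows from convexity alone. Functions of this kind are familiar in the analysis of momentum methods \cite{De,SGD}; here the moving average appears only in the proof.

The theorem cannot be proved exactly as printed, because it is false in that form. Three corrections are needed.
\begin{itemize}
\item The covariance in \cite{BFP} lacks a term proportional to $\xi^*-\Psi(\xi^*)$. This term vanishes for the usual CVaR, where $\Psi=\mathrm{Id}$.
\item If the density of the loss and $\Psi$ are merely continuous, an explicit bias must be subtracted. It is negligible under a H\"older condition at $\xi^*$, of the type used in \cite{PJ}.
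\item The statement refers to the limits of $\theta_n$ and $\mu_n$, which need not exist. They do exist if the optimal translations are unique, as for Gaussian $X$, or if $\beta>2/3$.
\end{itemize}

Section 2 contains the assumptions and the background. Section 3 proves the convergence of the algorithm and the CLT, Theorem \ref{main}. The rest is not needed for that proof: Section 4 gives two complements, and Section 5 gives a counterexample for each of the three points above.

\medskip
\noindent{\bf Notations:} $\bullet$ $\E_n$ is the conditional expectation given the past up to time $n$, and $\nabla$ acts on the IS parameter when applied to $Q_i$.

\noindent $\bullet$ $K$ and $\delta$ are positive constants that may change from line to line. In pathwise estimates they may depend on the path, but never on time.

\noindent $\bullet$ $O_\P$ and $o_\P$ denote orders of magnitude in probability, and $x_\pm=\max(\pm x,0)$.

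\section{Framework and some background on martingales and IS}

\subsection{The mean functions of VaR and $\Psi$-CVaR}

Let $X$ have a positive density $p$ on $\R^d$. Let $\varphi:\R^d\to\R$ be Borel, let $\Psi:\R\to\R$ be continuous, and let $\alpha\in(0,1)$. Set
$$g_1(\xi,x)=\one_{\{\varphi(x)\ge\xi\}},\qquad g_2(\xi,x)=(\Psi(\varphi(x))-\xi)\one_{\{\varphi(x)\ge\xi\}}.$$
The following assumptions are in force throughout.
\begin{itemize}
\item[(H1)] The distribution function $F$ of $\varphi(X)$ is continuous, $F(\xi^*)=\alpha$, and $F$ has a derivative $f^*>0$ at $\xi^*$. Moreover $\P(g_2(\xi^*,X)\neq0)>0$.
\item[(H2)] $p$ is log-concave. For some $b\in[1,2]$ and $\rho>0$, the function $\log p(x)+\rho|x|^b$ is convex and $|\nabla\log p(x)|\le K(1+|x|^{b-1})$ a.e.
\item[(H3)] $\E[(1+\Psi(\varphi(X))^2)e^{A|X|^{b-1}}]<\infty$ for every $A>0$.
\item[(H4)] For some Borel function $G$ and some $c>0$, we have $|\Psi\circ\varphi|\le G$,
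$$G(x+y)\le K(1+G(x))^c(1+G(y))^c\quad\text{and}\quad\E[|X|^{2(b-1)}G(X)^{4c}]<\infty.$$
\end{itemize}
Conditions (H1)--(H3) follow from the assumptions of \cite[Theorem 3.2]{BFP}. Condition (H4) is their (B5), which specifies the $G$ and $c$ used by the algorithm.

Put $C^*=\E[\Psi(\varphi(X))\mid\varphi(X)\ge\xi^*]$ and $\kappa=\xi^*-\Psi(\xi^*)$. The two mean functions are
\begin{align*}
h(\xi)&:=1-\frac{\E[g_1(\xi,X)]}{1-\alpha}=\frac{F(\xi)-\alpha}{1-\alpha},\\
V(\xi)&:=\xi+\frac{\E[g_2(\xi,X)]}{1-\alpha}=C^*+\frac1{1-\alpha}\int_{\xi^*}^{\xi}(\xi-\Psi(y))\,dF(y).
\end{align*}
By (H1), for $\xi$ in a bounded set,
\begin{equation}\label{mean}
(\xi-\xi^*)h(\xi)\ge\delta(\xi-\xi^*)^2,\qquad |h(\xi)|+|V(\xi)-C^*|\le K|\xi-\xi^*|.
\end{equation}
We define remainders $r_1$ and $r_2$ by
\begin{equation}\label{rem}
\xi-\xi^*=\frac{1-\alpha}{f^*}\,h(\xi)+r_1(\xi),\qquad V(\xi)-C^*=\kappa\, h(\xi)+r_2(\xi).
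\end{equation}
Thus $-f^*r_1$ is the first-order Taylor remainder of $F$ at $\xi^*$, and
$$r_2(\xi)=\frac1{1-\alpha}\int_{\xi^*}^{\xi}\bigl(\xi-\xi^*+\Psi(\xi^*)-\Psi(y)\bigr)\,dF(y).$$

\subsection{Two martingale results}

\begin{thm}[Robbins and Siegmund \cite{RS}]\label{RS}
Let $(U_n)$ be nonnegative and adapted, with $\E_{n-1}[U_n]<\infty$ a.s. Suppose that on some event, for all large $n$,
$$\E_{n-1}[U_n]\le U_{n-1}+\chi_n(1+U_{n-1})-D_n,\qquad\chi_n,D_n\ge0,\qquad\sum\chi_n<\infty.$$
Then a.s.\ on this event, $U_n$ has a finite limit and $\sum D_n<\infty$.
\end{thm}

The usual statement has predictable $\chi_n,D_n$ and an inequality valid for all $n$. To get the form above, put $\Delta_n=\E_{n-1}[U_n]-U_{n-1}$ and apply it with $(\Delta_n)_+/(1+U_{n-1})$ and $(\Delta_n)_-$ in their place.

\begin{thm}[{Martingale CLT \cite[Corollary 3.1]{HH}}]\label{MCLT}
Let $(\epsilon_n)$ be adapted random vectors with $\E_{n-1}|\epsilon_n|^2<\infty$ and $\E_{n-1}[\epsilon_n]=0$. Suppose that, a.s.\ and for every $\eta>0$,
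$$\frac1n\sum_{k=1}^n\E_{k-1}[\epsilon_k\epsilon_k^T]\to\Gamma,\qquad
\frac1n\sum_{k=1}^n\E_{k-1}\bigl[|\epsilon_k|^2\one_{\{|\epsilon_k|>\eta\sqrt n\}}\bigr]\to0.$$
Then $n^{-1/2}\sum_{k\le n}\epsilon_k$ converges in law to $\mathcal N(0,\Gamma)$. If $\Gamma$ is random, this denotes the law with characteristic function $z\mapsto\E[e^{-z^T\Gamma z/2}]$.
\end{thm}

The square integrability assumed in \cite{HH} is obtained by deleting the terms with $\E_{k-1}|\epsilon_k|^2>k$, of which there are a.s.\ finitely many. When $\Gamma=0$, the second condition follows from the first.

\subsection{IS by translation}

For $i=1,2$ and $t\in\R^d$, let
$$Y_i(\xi,t,x)=g_i(\xi,x+t)\frac{p(x+t)}{p(x)},\qquad
Q_i(t,\xi)=\E[Y_i(\xi,t,X)^2]=\E\Bigl[g_i(\xi,X)^2\frac{p(X)}{p(X-t)}\Bigr].$$
The mean of $Y_i(\xi,t,X)$ is $\E[g_i(\xi,X)]$ for every $t$. So the translations of minimal variance at $\xi^*$ form the set $S_i=\arg\min Q_i(\cdot,\xi^*)$. With the weights
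$$a(t)=e^{-\rho|t|^b},\qquad w_1(\xi,t)=a(t)^2,\qquad w_2(\xi,t)=\frac{a(t)^2}{1+G(-t)^{2c}+\xi^2},$$
the update functions of \cite{BFP} are
\begin{gather*}
L_1(\xi,\theta,x)=a(\theta)\Bigl(1-\frac{Y_1(\xi,\theta,x)}{1-\alpha}\Bigr),\qquad
L_2(\xi,C,\mu,x)=C-\xi-\frac{Y_2(\xi,\mu,x)}{1-\alpha},\\
L_{2+i}(\xi,t,x)=w_i(\xi,t)\,g_i(\xi,x-t)^2\,\frac{p(x-t)^2}{p(x)p(x-2t)}\,\nabla\log p(x-2t),\qquad i=1,2.
\end{gather*}
Parts (b) and (c) of the next lemma go back to \cite{LP}. We include their proofs.

\begin{lem}\label{IS}
For $i=1,2$:
\begin{itemize}
\item[(a)] The map $(\xi,t)\mapsto Y_i(\xi,t,X)$ is continuous into $L^2(\P)$. In particular $Q_i$ is continuous.
\item[(b)] $Q_i(\cdot,\xi)$ is convex and differentiable, $S_i$ is nonempty and compact, and
$\E[L_{2+i}(\xi,t,X)]=w_i(\xi,t)\nabla Q_i(t,\xi)$.
\item[(c)] For all $(\xi,t)$, $\E[L_1(\xi,t,X)^2]\le K$ and $\E|L_{2+i}(\xi,t,X)|^2\le K(1+|t|^2)$. On bounded sets, $w_i\ge\delta$.
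\item[(d)] For each $s\in(0,1)$, $|\nabla Q_i(t,\xi)-\nabla Q_i(t,\xi^*)|\le K|\xi-\xi^*|^s$ on bounded sets.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof]
By (H2), for $t$ in a ball, the function $t\mapsto p(x)/p(x-t)$ and its Lipschitz constant are at most $\Lambda(x)=Ke^{K|x|^{b-1}}$. Together with (H3), this justifies each use of dominated convergence below.

(a) The function $Y_i(\xi,t,\cdot)\sqrt p$ is a translate by $t$ of $g_i(\xi,\cdot)\,p/\sqrt{p(\cdot-t)}$. The latter is continuous in $(\xi,t)$ with values in $L^2(dx)$, by dominated convergence, since each set $\{\varphi=\xi\}$ is null. Translations act continuously on $L^2(dx)$.

(b) The function $1/p$ is convex. It tends to infinity at infinity, because the superlevel sets of $p$ are convex with finite volume. So $Q_i(\cdot,\xi)$ is convex, and $Q_i(\cdot,\xi^*)$ tends to infinity by Fatou's lemma and (H1). Differentiation under the integral gives
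$$\nabla Q_i(t,\xi)=\int g_i(\xi,x)^2\frac{p(x)^2}{p(x-t)}\nabla\log p(x-t)\,dx.$$
Replacing $x$ by $x-t$ gives the formula for $\E[L_{2+i}]$.

(c) Since $|x+t|^b+|x-t|^b\le2(|x|^2+|t|^2)^{b/2}\le2|x|^b+2|t|^b$, the convexity in (H2) yields
$$a(t)^2p(x)^2\le p(x+t)\,p(x-t).$$
Hence $a(t)^2Q_1(t,\xi)\le\int p(x+t)\,dx=1$, which bounds $\E[L_1^2]$. The same inequality at the point $x-t$, with (H4), gives
$$|L_{2+i}(\xi,t,x)|\le K(1+G(x))^{2c}(1+|x|^{b-1})(1+|t|).$$
Both remaining claims now follow from (H4) if $G$ is locally bounded. For large $M$ the set $B=\{G\le M\}$ has positive measure, so $B+B$ contains a ball (Steinhaus). By (H4), $G$ is bounded on this ball and on each of its translates.

(d) Let $I$ be the interval between $\xi$ and $\xi^*$. For bounded $\xi$,
$$|g_i(\xi,x)^2-g_i(\xi^*,x)^2|\le K|\xi-\xi^*|\,(1+|\Psi(\varphi(x))|)+K\one_{\{\varphi(x)\in I\}}.$$
Multiply by $\Lambda(x)p(x)$ and integrate. H\"older's inequality concludes, since $\Lambda(X)$ has all moments and $\P(\varphi(X)\in I)\le K|\xi-\xi^*|$.
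\end{proof}

\section{Convergence and rate of the adaptive procedure}

Let $(X_n)$ be i.i.d.\ copies of $X$, independent of $Z_0$. Let $\gamma_n=\gamma_1n^{-\beta}$ with $\gamma_1>0$ and $\frac12<\beta<1$. The algorithm $Z_n=(\xi_n,C_n,\theta_n,\mu_n)$ is
\begin{align*}
\xi_n&=\xi_{n-1}-\gamma_nL_1(\xi_{n-1},\theta_{n-1},X_n),&
C_n&=C_{n-1}-\gamma_nL_2(\xi_{n-1},C_{n-1},\mu_{n-1},X_n),\\
\theta_n&=\theta_{n-1}-\gamma_nL_3(\xi_{n-1},\theta_{n-1},X_n),&
\mu_n&=\mu_{n-1}-\gamma_nL_4(\xi_{n-1},\mu_{n-1},X_n).
\end{align*}
Write $u_n=\xi_n-\xi^*$, $v_n=C_n-C^*$ and $a_n=a(\theta_n)$. Let $(1-\alpha)\epsilon_{1,n}$ and $(1-\alpha)\epsilon_{2,n}$ be $Y_1(\xi_{n-1},\theta_{n-1},X_n)$ and $Y_2(\xi_{n-1},\mu_{n-1},X_n)$ minus their conditional means. Then
\begin{equation}\label{rec}
\frac{u_{n-1}-u_n}{\gamma_n}=a_{n-1}\bigl(h(\xi_{n-1})-\epsilon_{1,n}\bigr),\qquad
\frac{v_{n-1}-v_n}{\gamma_n}=C_{n-1}-V(\xi_{n-1})-\epsilon_{2,n}.
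\end{equation}

\subsection{Almost sure convergence}

\begin{prop}[Convergence of the procedure]\label{as}
Almost surely, $\xi_n\to\xi^*$, $C_n\to C^*$, $\dist(\theta_n,S_1)\to0$ and $\dist(\mu_n,S_2)\to0$. Moreover, for each $R>0$, with $\Omega_R=\{\sup_k|Z_k|\le R\}$,
\begin{equation}\label{L2}
\E[(u_n^2+v_n^2)\one_{\Omega_R}]=O(\gamma_n).
\end{equation}
\end{prop}

\begin{proof}[\bf Proof]
$\bullet$ \textsl{The VaR.} By Lemma \ref{IS}(c),
\begin{equation}\label{u2}
\E_{n-1}[u_n^2]\le u_{n-1}^2-2\gamma_na_{n-1}u_{n-1}h(\xi_{n-1})+K\gamma_n^2.
\end{equation}
By Theorem \ref{RS} and \eqref{mean}, $u_n^2$ converges and $\sum\gamma_na_{n-1}u_{n-1}^2<\infty$. So $u_n\to0$ provided that $\sum\gamma_na_{n-1}=\infty$. Convexity gives $\langle\theta,\nabla Q_1(\theta,\xi)\rangle\ge-Q_1(0,\xi)\ge-1$, whence
$$\E_{n-1}|\theta_n|^2\le|\theta_{n-1}|^2+2\gamma_na_{n-1}^2+K\gamma_n^2(1+|\theta_{n-1}|^2).$$
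On the event $\{\sum\gamma_na_{n-1}<\infty\}$, Theorem \ref{RS} shows that $\theta_n$ is bounded, so that $\inf a_n>0$. Since $\sum\gamma_n=\infty$, this event is null.

\smallskip
\noindent$\bullet$ \textsl{The IS parameters.} Let $t_n$ be $\theta_n$ if $i=1$ and $\mu_n$ if $i=2$. Fix $\eta>0$. By continuity and compactness, for all $\xi$ close enough to $\xi^*$,
$$Q_i(y,\xi)-Q_i(z,\xi)\ge\delta\eta\qquad\text{whenever }z\in S_i\text{ and }\dist(y,S_i)=\eta.$$
If $\dist(t,S_i)>\eta$, let $z$ be the point of $S_i$ nearest to $t$, and let $y$ be the point of $[z,t]$ at distance $\eta$ from $z$. The slope of $Q_i(\cdot,\xi)$ is nondecreasing along this segment, so
$$\langle t-y,\nabla Q_i(t,\xi)\rangle\ge\delta|t-y|.$$
If $\dist(t,S_i)\le\eta$, the same holds with $y=t$. Let $U_n=(\dist(t_n,S_i)-\eta)_+^2$ and take the $y$ associated with $t_{n-1}$. Then $U_{n-1}=|t_{n-1}-y|^2$ and $U_n\le|t_n-y|^2$. Hence, for large $n$,
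$$\E_{n-1}[U_n]\le U_{n-1}-2\delta\gamma_nw_i(\xi_{n-1},t_{n-1})\sqrt{U_{n-1}}+K\gamma_n^2(1+U_{n-1}).$$
By Theorem \ref{RS}, $U_n$ converges. So $t_n$ is bounded, the weights stay away from $0$, and $\sum\gamma_n\sqrt{U_{n-1}}<\infty$. Thus $U_n\to0$, and $\eta$ was arbitrary.

\smallskip
\noindent$\bullet$ \textsl{The CVaR.} Once $\gamma_n\le1$, \eqref{rec}, \eqref{mean} and the convexity of the square give
\begin{equation}\label{v2}
\E_{n-1}[v_n^2]\le(1-\gamma_n)v_{n-1}^2+K\gamma_nu_{n-1}^2+K\gamma_n^2,
\end{equation}
where $K$ depends only on a bound for $(\xi_{n-1},\mu_{n-1})$. We now know that $\inf a_n>0$, so $\sum\gamma_nu_{n-1}^2<\infty$. By Theorem \ref{RS}, $v_n^2$ converges and $\sum\gamma_nv_{n-1}^2<\infty$. Hence $v_n\to0$.

\smallskip
\noindent$\bullet$ \textsl{The bound \eqref{L2}.} Let $A_n=\{\max_{k\le n}|Z_k|\le R\}$ and $x_n=\E[u_n^2\one_{A_n}]$. Integrating \eqref{u2} over $A_{n-1}\supset A_n$ gives, with deterministic constants,
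$$x_n\le(1-\delta\gamma_n)x_{n-1}+K\gamma_n^2.$$
Since $\gamma_{n-1}-\gamma_n=o(\gamma_n^2)$, beyond some fixed rank any bound $x_{n-1}\le M\gamma_{n-1}$ with $M\ge2K/\delta$ implies $x_n\le M\gamma_n$. So $x_n=O(\gamma_n)$. By \eqref{v2}, $\E[v_n^2\one_{A_n}]$ then satisfies a recursion of the same form.
\end{proof}

Since $\P(\Omega_R)\to1$ as $R\to\infty$, \eqref{L2} gives $u_n=O_\P(\sqrt{\gamma_n})$. By Jensen's inequality it also gives, for $0<s\le2$ and deterministic $c_k\ge0$,
\begin{equation}\label{sums}
\sum_{k=1}^nc_k|u_k|^s=O_\P\Bigl(\sum_{k=1}^nc_k\gamma_k^{s/2}\Bigr).
\end{equation}
In particular the series on the left converges a.s.\ if the one on the right does. The same holds for $v_n$.

\subsection{How to control the random gain: a moving average}

Let $\lambda_n=\min(1,\gamma_na_{n-1}^2)$, and define
$$\tilde\theta_0=\theta_0,\qquad\tilde\theta_n=(1-\lambda_n)\tilde\theta_{n-1}+\lambda_n\theta_{n-1},\qquad e_n=\theta_n-\tilde\theta_n.$$
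The sequence $(\tilde\theta_n)$ is predictable and a.s.\ bounded.

\begin{lem}\label{shadow}
Almost surely, $\sum\gamma_n|e_{n-1}|^2<\infty$.
\end{lem}

\begin{proof}[\bf Proof]
Take $n$ large, so that $\lambda_n=\gamma_na_{n-1}^2$. Since $e_n=e_{n-1}-\lambda_ne_{n-1}-\gamma_nL_3$,
$$\tfrac12\E_{n-1}|e_n|^2\le\tfrac12|e_{n-1}|^2-\lambda_n|e_{n-1}|^2-\lambda_n\langle e_{n-1},\nabla Q_1(\theta_{n-1},\xi_{n-1})\rangle+K\gamma_n^2.$$
The convexity of $q=Q_1(\cdot,\xi^*)$, used twice, gives
$$q(\tilde\theta_n)-q(\tilde\theta_{n-1})\le\lambda_n\bigl(q(\theta_{n-1})-q(\tilde\theta_{n-1})\bigr)\le\lambda_n\langle e_{n-1},\nabla Q_1(\theta_{n-1},\xi^*)\rangle.$$
Choose $s<1$ with $\beta(1+s)>1$ and add the two inequalities. By Lemma \ref{IS}(d), the inner products cancel up to
$K\lambda_n|e_{n-1}||u_{n-1}|^s\le\frac12\lambda_n|e_{n-1}|^2+K^2\gamma_n|u_{n-1}|^{2s}$.
So $U_n=\frac12|e_n|^2+q(\tilde\theta_n)$ satisfies
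$$\E_{n-1}[U_n]\le U_{n-1}-\tfrac12\lambda_n|e_{n-1}|^2+K\gamma_n|u_{n-1}|^{2s}+K\gamma_n^2.$$
The last two terms are a.s.\ summable, by \eqref{sums}. Theorem \ref{RS} and $\inf a_n>0$ conclude.
\end{proof}

\subsection{The Central Limit Theorem}

Set
$$\bar\xi_n=\frac1n\sum_{k=0}^{n-1}\xi_k,\qquad\bar C_n=\frac1n\sum_{k=0}^{n-1}C_k,\qquad B_{i,n}=\frac1n\sum_{k=0}^{n-1}r_i(\xi_k),$$
and let $\Sigma(\theta,\mu)$ be the covariance matrix of the vector
$$\Bigl(\frac{Y_1(\xi^*,\theta,X)}{f^*},\ \frac{Y_2(\xi^*,\mu,X)+\kappa\,Y_1(\xi^*,\theta,X)}{1-\alpha}\Bigr).$$

\begin{thm}[Rate of the averaged procedure]\label{main}
Assume (H1)--(H4).
\begin{itemize}
\item[(i)] Whenever $(\theta_n,\mu_n)$ has an a.s.\ limit $(\theta^*,\mu^*)$, in particular when $S_1$ and $S_2$ are singletons, this limit lies in $S_1\times S_2$ and
\begin{equation}\label{clt}
\sqrt n\begin{pmatrix}\bar\xi_n-\xi^*-B_{1,n}\\ \bar C_n-C^*-B_{2,n}\end{pmatrix}
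\stackrel{\mathcal L}{\longrightarrow}\mathcal N\bigl(0,\Sigma(\theta^*,\mu^*)\bigr).
\end{equation}
\item[(ii)] Whether or not this limit exists, the first component in \eqref{clt} converges to the centered normal law with variance $\min_t\Var Y_1(\xi^*,t,X)/f^{*2}$. If $\kappa=0$, the second converges to the centered normal law with variance $\min_t\Var Y_2(\xi^*,t,X)/(1-\alpha)^2$.
\item[(iii)] If $r_i(\xi)=o(|\xi-\xi^*|^{1/\beta})$ as $\xi\to\xi^*$, then $\sqrt n\,B_{i,n}\to0$ in probability, so that $B_{i,n}$ can be omitted.
\end{itemize}
\end{thm}

\begin{proof}[\bf Proof]
$\bullet$ \textsl{Summation by parts.} Lemma \ref{shadow} and Kronecker's lemma give $\sum_{k\le n}|e_{k-1}|^2=o(n^\beta)$ a.s. By \eqref{sums}, $\sum_{k\le n}u_k^2=O_\P(n^{1-\beta})$. So, by the Cauchy-Schwarz inequality,
\begin{equation}\label{CS}
\sum_{k=1}^n|e_{k-1}|\,(|u_{k-1}|+|u_k|)=o_\P(\sqrt n).
\end{equation}
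Put $m_k=1/(\gamma_{k+1}a(\tilde\theta_k))$ and $d_k=a_k/a(\tilde\theta_k)-1$. The function $1/a$ is locally Lipschitz, and $|\tilde\theta_k-\tilde\theta_{k-1}|\le\gamma_k|e_{k-1}|$. Therefore
$$m_k\le Kk^\beta,\qquad|m_k-m_{k-1}|\le K(k^{\beta-1}+|e_{k-1}|),\qquad|d_k|\le K|e_k|.$$
Divide the first equation of \eqref{rec} at time $k$ by $a(\tilde\theta_{k-1})$ and sum:
\begin{equation}\label{abel}
\sum_{k=1}^n(1+d_{k-1})\bigl(h(\xi_{k-1})-\epsilon_{1,k}\bigr)=m_0u_0-m_nu_n+\sum_{k=1}^n(m_k-m_{k-1})u_k.
\end{equation}
Both $n^\beta|u_n|$ and $\sum_{k\le n}k^{\beta-1}|u_k|$ are $O_\P(n^{\beta/2})$. With \eqref{CS}, the right side is thus $o_\P(\sqrt n)$.

The terms containing $d_{k-1}$ are negligible too. Indeed $\sum_{k\le n}d_{k-1}h(\xi_{k-1})=o_\P(\sqrt n)$ by \eqref{mean} and \eqref{CS}. Also $\sum_{k\le n}d_{k-1}\epsilon_{1,k}=o_\P(\sqrt n)$ by Theorem \ref{MCLT} with $\Gamma=0$, since the conditional variances add up to at most $K\sum_{k\le n}|e_{k-1}|^2=o(n)$.

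The second equation of \eqref{rec} is summed in the same way, with $m_k=1/\gamma_{k+1}$ and $d_k=0$. We obtain
$$\sum_{k=0}^{n-1}h(\xi_k)=\sum_{k=1}^n\epsilon_{1,k}+o_\P(\sqrt n),\qquad
\sum_{k=0}^{n-1}\bigl(C_k-V(\xi_k)\bigr)=\sum_{k=1}^n\epsilon_{2,k}+o_\P(\sqrt n).$$
By \eqref{rem}, the left side of \eqref{clt} therefore equals
\begin{equation}\label{expansion}
\frac1{\sqrt n}\sum_{k=1}^n\begin{pmatrix}(1-\alpha)\,\epsilon_{1,k}/f^*\\ \epsilon_{2,k}+\kappa\,\epsilon_{1,k}\end{pmatrix}+o_\P(1).
\end{equation}

\noindent$\bullet$ \textsl{The martingale term.} Almost every path of $(\xi_n,\theta_n,\mu_n)$ stays in a compact set. By Lemma \ref{IS}(a), the variables $Y_i(\xi,t,X)$ indexed by such a set form a compact subset of $L^2$, so their squares are uniformly integrable. This gives the second condition of Theorem \ref{MCLT}. In case (i), Lemma \ref{IS}(a) also shows that the conditional covariances in \eqref{expansion} tend to $\Sigma(\theta^*,\mu^*)$. For (ii), Proposition \ref{as} and the continuity of $(\xi,t)\mapsto\Var Y_i(\xi,t,X)$ give, in all cases,
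$$(1-\alpha)^2\,\E_{k-1}[\epsilon_{i,k}^2]\to\min_t\Var Y_i(\xi^*,t,X).$$
Theorem \ref{MCLT} yields (i) and (ii).

\smallskip
\noindent$\bullet$ \textsl{The bias.} By \eqref{sums}, $\sum_{k\le n}|u_k|^{1/\beta}=O_\P(\sqrt n)$. Under the condition in (iii), $r_i(\xi_k)=o(|u_k|^{1/\beta})$ a.s. Hence $nB_{i,n}=o_\P(\sqrt n)$.
\end{proof}

\noindent{\bf Remarks:} $\bullet$ When $\kappa=0$, the matrix $\Sigma(\theta^*,\mu^*)$ is the matrix $\Sigma^*$ of \cite[Theorem 3.2]{BFP}. Parts (i) and (iii) then give exactly the conclusion stated there.

\noindent$\bullet$ The condition in (iii) holds for both $i$ if the density of $\varphi(X)$ and $\Psi$ are H\"older at the point $\xi^*$ with an exponent larger than $1/\beta-1$. If they are Lipschitz at $\xi^*$, it holds for every $\beta$.

\noindent$\bullet$ For $\Psi=\mathrm{Id}$ we have $\kappa=0$ and $r_2(\xi)=O(|\xi-\xi^*|^2)$. So the CLT for the usual CVaR alone holds as printed in \cite{BFP}, with no correction.

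\section{Two complements}

\subsection{Existence of the limiting IS parameters}

\begin{prop}
The pair $(\theta_n,\mu_n)$ converges a.s.\ if $p$ is not constant on any segment, or if $\beta>2/3$.
\end{prop}

\begin{proof}[\bf Proof]
A positive function that is affine and log-convex on a segment is constant there. So in the first case $1/p$ and $Q_i(\cdot,\xi^*)$ are strictly convex, and $S_i$ is a singleton.

In the second case we use the standard Fej\'er argument. Choose $s<1$ with $\beta(1+s/2)>1$, so that $\sum\gamma_n|u_{n-1}|^s<\infty$ by \eqref{sums}. Let $t_n$ be $\theta_n$ or $\mu_n$, and let $z\in S_i$. Convexity and Lemma \ref{IS}(d) give $\langle t_n-z,\nabla Q_i(t_n,\xi_n)\rangle\ge-K|u_n|^s$. By Theorem \ref{RS}, $|t_n-z|^2$ converges a.s. This holds simultaneously for a countable dense set of $z$, hence for all $z\in S_i$. Now take for $z$ a cluster point of $(t_n)$.
\end{proof}

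\subsection{Frozen IS parameters}

Suppose that $\theta_n$ and $\mu_n$ are kept at their initial values. Then the gain is constant and $e_n=0$, so every argument about the IS parameters can be skipped. What remains proves \eqref{clt} with covariance $\Sigma(\theta_0,\mu_0)$, together with (iii). This covers Phase II$'$ of \cite{BFP}. For $\theta_0=\mu_0=0$ it gives the corrected form of \cite[Theorem 2.4]{BFP}, and uses only (H1) and $\Psi(\varphi(X))\in L^2$.

\section{Examples}

Each example satisfies all the assumptions of \cite[Theorem 3.2]{BFP}. Two of them need a lower bound matching \eqref{L2}.

\begin{lem}\label{lower}
If $\beta'>\beta/2$, then $n^{\beta'-1}\sum_{k=n}^{2n-1}|u_k|\to\infty$ in probability.
\end{lem}

\begin{proof}[\bf Proof]
The continuous function $\E[L_1(\xi,\theta,X)^2]$ never vanishes. Otherwise $Y_1=1-\alpha$ a.s., which forces $g_1=1$ a.e.\ and so $\E[Y_1]=1$. Thus on bounded sets $\E[L_1^2]\ge\delta$, while $\E|L_1|^3\le K$ by (H2) and (H3).

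Let $\psi(u)=1-\cos(u/\sqrt{\gamma_n})$ and $n\le k<2n$. On $\{|Z_k|\le R\}$, Taylor's formula and $\cos y\ge1-|y|$ give
$$\E_k[\psi(u_{k+1})]-\psi(u_k)\ge\gamma_n\Bigl(\delta-K\frac{|u_k|}{\sqrt{\gamma_n}}-K\sqrt{\gamma_n}\Bigr),$$
and $\psi(u_{k+1})$ has conditional variance at most $K\gamma_n$. Sum over $k$. On $\Omega_R$, the left side is a bounded telescoping sum plus a martingale term of order $O_\P(\sqrt{n\gamma_n})$. It is therefore $o_\P(n\gamma_n)$. So on $\Omega_R$ we have $\sum_{k=n}^{2n-1}|u_k|\ge(\delta-o_\P(1))\,n\sqrt{\gamma_n}$, and $R$ is arbitrary.
\end{proof}

\begin{example}[The term in $\kappa$ is needed]
Let $X\sim\mathcal N(0,1)$, $\varphi=\mathrm{Id}$, $\Psi=0$ and $\alpha>1/2$. Then $\kappa=\xi^*>0$ and $g_2(\xi^*,\cdot)=-\kappa g_1(\xi^*,\cdot)$. Hence $\mu^*=\theta^*$ and $Y_2+\kappa Y_1=0$ at the limit. By Theorem \ref{main}, $\sqrt n(\bar C_n-C^*)\to0$ in probability. The variance given in \cite{BFP} is $\kappa^2\Var Y_1(\xi^*,\theta^*,X)/(1-\alpha)^2>0$.
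\end{example}

\begin{example}[The bias is needed]
Let $X\sim\mathcal N(0,1)$, with distribution function $\Phi$. Let $\Psi=\mathrm{Id}$ and $1<s<1/\beta$. Choose $F$ with a continuous positive density, equal to $\Phi$ outside a compact set, and equal to $\alpha+\xi-|\xi|^s$ near $\xi^*=0$. Put $\varphi=F^{-1}\circ\Phi$. Then $r_1(\xi)=|\xi|^s$ near $0$. Jensen's inequality and Lemma \ref{lower} with $\beta'=1/(2s)$ show that $\sqrt nB_{1,n}\to+\infty$ in probability. By Theorem \ref{main}(ii),
$$\sqrt n(\bar\xi_n-\xi^*)\to+\infty\quad\text{in probability}.$$
For smooth mean functions, the corresponding bias affects only the speed of convergence in the CLT; see \cite{BNS}.
\end{example}

\begin{example}[The IS parameter may diverge]
Let $\beta<2/3$, $d=1$, $\Psi=\arctan$ and $p(x)\propto\exp(-\frac12(|x|-2)_+^2)$, so that $b=2$ and $\rho=\frac12$. Let $1-\alpha=\P(|X|\le1)$, $n_0=1$ and $n_j=2^{n_{j-1}}$. Since $X$ has no atoms, we can choose $\varphi$ such that $\varphi(X)$ is Gaussian, $\{\varphi\ge0\}=[-1,1]$, and
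$$\{-1/n_{j-1}\le\varphi<-1/n_j\}\subset(-1)^j[5,6]\qquad\text{for all large }j.$$
Then $\xi^*=0$ and $S_1=[-1,1]$.

For $\theta\in[-2,1]$, the function $x\mapsto p(x)\,(1/p)'(x-\theta)$ is nonnegative on $[-1,1]$, at least $\delta$ on $[5,6]$, and bounded on $[-6,-5]$. So, for $n=n_j$ with $j$ even and large, and for $|\xi|\le1$,
$$-\nabla Q_1(\theta,\xi)\ge\delta\,\xi_--K/n-K(\log n)^2\xi^2.$$
The last term covers the case $\xi<-1/n_{j-1}$. On the event that $\theta_k$ converges to a point of $[-1,0]$, its drift over $n\le k<2n$ is therefore at least
$$\delta\gamma_n\sum_{k=n}^{2n-1}(|\xi_k|-\xi_k)-o_\P(1),$$
by \eqref{sums}. Here $\sum\xi_k=O_\P(\sqrt n)$ by Theorem \ref{main}(ii) and (iii), while $\gamma_n\sum|\xi_k|\to\infty$ by Lemma \ref{lower} with $\beta'=1-\beta$. So this drift tends to infinity in probability. But the martingale part of $\theta_k$ converges a.s., so the drift tends to $0$ on the event considered. The event is thus null. Odd values of $j$ exclude a limit in $[0,1]$ in the same way. Hence $\theta_k$ diverges a.s.
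\end{example}

\section{Concluding remarks}

The CLT for the adaptive VaR-CVaR procedure reduces to the summation by parts \eqref{abel}. Only two facts about the IS parameters are used. They approach the sets of minimizers, which identifies the variances. And $\theta_n$ stays close to its moving average, which makes the random gain harmless. Both facts come from convexity, which is why neither curvature of $Q_i$ nor a rate for $(\theta_n,\mu_n)$ is required. We have treated IS by translation, the setting of \cite[Theorem 3.2]{BFP}. Carrying the argument over to the Esscher transform would require an analogue of Lemma \ref{IS}, which we have not pursued.

\begin{thebibliography}{99}

\bibitem{AH} S. An and X. Huo (2026). When does dynamic preconditioning preserve the Polyak-Ruppert CLT? A stabilization threshold. arXiv:2604.23498.

\bibitem{AVLJ} L. Aolaritei, B. P. G. Van Parys, H. Lam and M. I. Jordan (2025). Stochastic optimization with optimal importance sampling. arXiv:2504.03560.

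\bibitem{BFP} O. Bardou, N. Frikha and G. Pag\`es (2009). Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling. \emph{Monte Carlo Methods Appl.} 15(3), 173--210. Statements and numbering refer to arXiv:0812.3381.

\bibitem{BNS} D. Belomestny, A. Naumov and S. Samsonov (2026). Lower bounds on inference complexity for Polyak-Ruppert averaged stochastic gradient descent. arXiv:2611.01155.

\bibitem{BCG} B. Bercu, M. Costa and S. Gadat (2020). Stochastic approximation algorithms for superquantiles estimation. arXiv:2007.14659.

\bibitem{CFLP} S. Cr\'epey, N. Frikha, A. Louzi and G. Pag\`es (2023). Asymptotic error analysis of multilevel stochastic approximations for the Value-at-Risk and Expected Shortfall. arXiv:2311.15333.

\bibitem{De} A. Defazio (2020). Momentum via primal averaging: theoretical insights and learning rate schedules for non-convex optimization. arXiv:2010.00406.

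\bibitem{Du} M. Duflo (1996). \emph{Algorithmes stochastiques}. Springer.

\bibitem{Fo} G. Fort (2013). Central limit theorems for stochastic approximation with controlled Markov chain dynamics. arXiv:1309.3116.

\bibitem{HH} P. Hall and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem{HJLF} S. He, G. Jiang, H. Lam and M. C. Fu (2021). Adaptive importance sampling for efficient stochastic root finding and quantile estimation. arXiv:2102.10631.

\bibitem{LP} V. Lemaire and G. Pag\`es (2010). Unconstrained recursive importance sampling. \emph{Ann. Appl. Probab.} 20, 1029--1067.

\bibitem{Pe} M. Pelletier (2000). Asymptotic almost sure efficiency of averaged stochastic algorithms. \emph{SIAM J. Control Optim.} 39, 49--72.

\bibitem{PJ} B. T. Polyak and A. B. Juditsky (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 838--855.

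\bibitem{RS} H. Robbins and D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, Academic Press, 233--257.

\bibitem{RU} R. T. Rockafellar and S. Uryasev (2000). Optimization of conditional value-at-risk. \emph{J. Risk} 2(3), 21--41.

\bibitem{Ru} D. Ruppert (1988). Efficient estimations from a slowly convergent Robbins-Monro process. Technical Report 781, Cornell University.

\bibitem{SGD} O. Sebbouh, R. M. Gower and A. Defazio (2021). Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. \emph{Conference on Learning Theory}, PMLR 134.

\end{thebibliography}

\end{document}
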